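\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[noindentafter]{titlesec}
\usepackage{hyperref}
\titleformat{\section}[block]{\filcenter\scshape}{\thesection.}{0.5em}{}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ccC}{\mathscr C}
\newcommand{\ccS}{\mathscr S}
\newcommand{\hA}{\hat{\mathscr A}}
\newcommand{\hT}{\hat{\mathscr T}}
\newcommand{\hs}{\hat\varsigma}
\newcommand{\cA}{\mathcal A}
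\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\Qhi}{\mathcal Q_{\mathrm{high}}}
\newcommand{\Qlo}{\mathcal Q_{\mathrm{low}}}
\newcommand{\bb}{\mathbf b}

\title{\Large\textsc{The exact price of adaptation in detecting multidirectional changes in Hilbert space data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tests for a constant mean of $n$ independent Hilbert space valued observations with an unknown covariance operator. Under the alternative the means move in at most $\varrho$ unknown directions, along arbitrary trends that persist for about $h$ observations, where $h\to\infty$ and $h=o(n)$.

If the effective dimension of the noise diverges, as it does for many repeated leading eigenvalues, we find the exact asymptotic minimax power. Consistent detection begins when a normalized signal strength reaches $\varrho$. If $h$ is unknown within a range from $n^{o(1)}$ to $n^{1-o(1)}$, and the effective dimension grows, e.g., like a power of $n$, then the sharp boundary is $\varrho\,(1-(\log n)^{-4/\varrho^2})^{1/2}$. Thus the familiar $\log\log n$ price of adaptation disappears for boundedly many directions. For a bounded effective dimension and fixed $\varrho$ the price remains. We determine its constant and attain it with $\varrho$ change-aligned principal components. The lower bounds hold for Gaussian noise with known covariance. The tests need only a fourth moment condition and no separation of eigenvalues, and the adaptive ones extend to a class of absolutely regular time series.
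\end{abstract}

\section{Introduction}

Tests for a change in the mean of functional data come in two families. The first projects on a few principal components (\citealp{BGHK}; \citealp{AK12}; \citealp{HKR}). The second works with the norm of the whole space (\citealp{ARS}). A recent compromise that also covers gradual changes is due to \citet{KRW}, and the efficiency of given projections in high dimensions is studied by \citet{AK18}.

\citet{T15} suggested letting the change itself select the projection. He considers means that follow general trends in $\varrho$ unknown directions, allows for repeated eigenvalues, and shows that one \emph{change-aligned} component detects every fixed alternative of this kind. However, a test based on the norm is consistent as well. The basic question behind the proposal therefore remains open: how much can be gained by searching for the directions of a change, and which procedure gains all of it?

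We answer this question, with exact constants, for trends that persist for about $h$ observations. Here $h$ and $n/h$ diverge, so that the alternatives include many abrupt changes as well as rough gradual ones. Let $\ccC$ be the covariance operator of the i.i.d.\ noise, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and Hilbert--Schmidt norm $\|\ccC\|_\cS$. If $\delta^2$ is the variance of the means over time, then the relevant signal strength is $\tau=\delta^2(2nh/3)^{1/2}/\|\ccC\|_\cS$. We obtain three results. Each consists of a test that is valid under a fourth moment condition and of a matching lower bound for Gaussian noise.

First, let $h$ be known and let the effective dimension $\|\ccC\|_\cS^2/\lambda_1^2$ diverge. Then the minimax power at level $\alpha$ tends to
\begin{equation}\label{eq:intro}
\Phi\Big(\big[-\tfrac{\varrho^2}{2}\log(1-\tau^2/\varrho^2)\big]^{1/2}-z_\alpha\Big)
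\end{equation}
for $\tau<\varrho$, and to one for $\tau\ge\varrho$. Second, let $h$ be unknown within a range from $n^{o(1)}$ to $n^{1-o(1)}$, and let the logarithm of the effective dimension grow faster than $(\log\log n)^2$. Then the sharp detection boundary is
\[
\tau=\varrho\,\big(1-(\log n)^{-4/\varrho^2}\big)^{1/2},
\]
and a single test attains it for all $\varrho$. For unrestricted directions the boundary is asymptotically $2(\log\log n)^{1/2}$, whereas for fixed $\varrho$ it tends to $\varrho$. So the search for directions improves the \emph{rate} and makes adaptation free. Third, for a fixed functional noise law, a fixed $\varrho$ and unknown $h$, the boundary is $2(\log\log n)^{1/2}(\lambda_1^2+\dots+\lambda_\varrho^2)^{1/2}/\|\ccC\|_\cS$. It is attained by the $\varrho$ leading eigenvalues of a corrected Bartlett estimate.

Two lines of earlier work are closest to ours. For a \emph{scalar} signal in Gaussian white noise, \citet{E90} found the exact minimax power. \citet{S96} showed that an unknown smoothness, and hence an unknown bandwidth, costs a power of $\log\log n$. Sharp constants are given by \citet{IS}, see also \citet{JN}. A similar factor occurs for one change at an unknown location, in any dimension (\citealp{LGS}). In spiked random matrix models, on the other hand, the phase transition goes back to \citet{BBP}. Power functions of the form \eqref{eq:intro} were derived by \citet{OMH} and \citet{BM} for random signals in white Gaussian noise of proportional dimension. Linear spectral statistics under correlation are treated by \citet{D17}. We borrow the use of cycle statistics, combined with a second moment bound, from \citet{J95} and \citet{BM}. Their robustness to the noise law was exploited by \citet{DHS}. What is new here is a minimax theory for deterministic nonparametric trends under an unknown covariance, with no relation between dimension and sample size beyond the lower bounds above, and the resulting formula for the price of adaptation. The main device is to form cycles of independent \emph{operators}, computed on separate blocks of the sample. This removes both the coordinates and the unknown covariance from the limit.

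Throughout, $H$ is a real separable Hilbert space of infinite dimension and $(x\otimes y)z=\langle y,z\rangle x$. We write $\|\cdot\|_\cL$, $\|\cdot\|_\cS$ and $\|\cdot\|_\cN$ for the operator, Hilbert--Schmidt and trace norms, also for matrices. Further, $\Phi$ is the standard normal distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $l_n=\log\log n$.

Section~\ref{sec:model} describes the alternatives and Section~\ref{sec:stat} the statistics. The three results follow in Sections~\ref{sec:power}, \ref{sec:adapt} and \ref{sec:aligned}. Section~\ref{sec:dep} deals with serial dependence. The proofs are collected in Section~\ref{sec:proofs}.

\section{Model and testing problem}\label{sec:model}

We observe $\eta_i=m_i+\varepsilon_i$, $i=1,\dots,n$, and test $H_0$: $m_1=\dots=m_n$. The means $m=(m_1,\dots,m_n)$ and the law $Q$ of the noise may depend on $n$. We fix a constant $\kappa\ge2$.

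\begin{assumption}\label{ass}
The $\varepsilon_i$ are i.i.d.\ and centered, with $0<E\|\varepsilon_1\|^2<\infty$ and covariance operator $\ccC=\sum_j\lambda_j\,v_j\otimes v_j$. It holds that $E\langle\varepsilon_1,u\rangle^4\le\kappa^4\langle\ccC u,u\rangle^2$ for all $u\in H$.
\end{assumption}

Let $\cQ$ be the class of these laws. It contains all nonzero centered Gaussian laws, and the principal component scores need not be independent. Put $\mu_i=m_i-\bar m_n$ and $\delta^2=\sum_{i=1}^n\|\mu_i\|^2/n$. Time indices are read modulo $n$.

\begin{definition}
For $\varrho,h\in\mathbb N$ we write $m\in\cM(\varrho,h)$ if the $\mu_i$ span at most $\varrho$ dimensions and
\begin{equation}\label{eq:persist}
\frac1n\sum_{i=1}^n\|\mu_{i+r}-\mu_i\|^2\le2\delta^2\,\frac rh,\qquad 1\le r\le h.
\end{equation}
We call $h$ the \emph{persistence} and $\tau_h(m)=\delta^2(2nh/3)^{1/2}/\|\ccC\|_\cS$ the \emph{strength}. The alternative $\cA(\varrho,h,\tau)$ consists of all $m\in\cM(\varrho,h)$ with $\tau_h(m)\ge\tau$.
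\end{definition}

The first condition is the multidirectional model $\mu_i=g_1(i/n)\Delta_1+\dots+g_\varrho(i/n)\Delta_\varrho$ of \citet{T15}. It is void for $\varrho=n$. Condition \eqref{eq:persist} says that the autocorrelation of the means at lag $r$ is at least $1-r/h$. This is $L^2$-smoothness of order $1/2$, the order which admits jumps. For instance, means that switch periodically between two values every $2h$ observations satisfy \eqref{eq:persist} with equality. Fixed piecewise Lipschitz trends with a positive variance satisfy it for all $h\le cn$, for some $c>0$. Note that $\cM(\varrho,h)$ shrinks as $h$ grows.

Our procedures have one tuning parameter, an integer $B=B_n\to\infty$ with $\log B\le(\log n)^{1/2}$. We set
\[
M=\lfloor(\log B)^{1/2}\rfloor,\qquad \cH_n=\{h\in\mathbb N:\ B^4\le h\le n/B^4\},
\]
and distinguish two regimes,
\[
\Qhi=\{Q\in\cQ:\ \lambda_1\le\|\ccC\|_\cS/B\},\qquad \Qlo=\{Q\in\cQ:\ \tr\ccC\le\kappa\|\ccC\|_\cS\}.
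\]
A law in $\cQ$ belongs to $\Qhi$ if, e.g., its leading eigenvalue is repeated $B^2$ times. Every fixed law in $\cQ$ belongs to $\Qlo$ once $\kappa$ is large enough.

\section{Bartlett operators and their cycles}\label{sec:stat}

Fix $h\in\cH_n$ and let $\ell=\lfloor n/B\rfloor$. Draw a shift $i_0$ uniformly from $\{1,\dots,n\}$, independently of the data, and form the blocks $I_b=i_0+\{(b-1)\ell+1,\dots,b\ell\}$, $b=1,\dots,B$. The shift only prevents a signal from hiding at the ends of the blocks.

Let $K$ be the $\ell\times\ell$ matrix with entries $(1-d_{ij}/h)_+$, where $d_{ij}$ is the distance of $i$ and $j$ modulo $\ell$. Let $\Pi$ be the $\ell\times\ell$ centering matrix and put
\[
W=\frac1s\Big(K\Pi-\frac{\ell-h}{\ell-1}\,\Pi\Big),\qquad A_b=\sum_{i,j\in I_b}W_{ij}\,\eta_i\otimes\eta_j,\qquad \hA=\sum_{b=1}^BA_b .
\]
Here $s>0$ is determined by $\|W\|_\cS^2=1/B$, and $W$ is indexed by the positions within the block. Up to scaling, $A_b$ is a circular Bartlett estimate minus a multiple of the sample covariance operator. The multiple is chosen such that $W$ has a zero diagonal. Thus $\ccC$ drops out of the mean of $A_b$, which acts only on the change directions. The rows of $W$ sum to zero, so a constant mean drops out as well.

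We estimate $\|\ccC\|_\cS$ by $\hs$ and define the \emph{cycle statistics} $U_1,\dots,U_M$ through
\[
\hs^2=\frac1{4\lfloor n/4\rfloor}\sum_{j\le n/4}\langle\eta_{4j}-\eta_{4j-1},\eta_{4j-2}-\eta_{4j-3}\rangle^2,\qquad
U_k=\hs^{-k}\!\!\sum_{\substack{b_1,\dots,b_k\\ \text{distinct}}}\!\!\tr(A_{b_1}\cdots A_{b_k}),
\]
with $U_k=0$ if $\hs=0$. The first of them, $U_1=\tr\hA/\hs$, is a fully functional quadratic statistic of the type used by \citet{CQ}. The others measure how strongly the signal is concentrated in few directions. Only $\cO(B^M)=n^{o(1)}$ traces have to be computed.

Signals that are very strong, are concentrated in one block, or vary mainly between the blocks are easy to detect, and we treat them separately. Let $\bar\eta_b$ be the block means, $\bar\eta$ their average, and
\[
V=\frac hs\Big(\ell\sum_b\|\bar\eta_b-\bar\eta\|^2-\frac{B-1}{B\ell-1}\sum_b\sum_{i\in I_b}\|\eta_i-\bar\eta\|^2\Big).
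\]
The \emph{screening event} is
\[
\ccS_h=\{\tr\hA>M\hs\}\cup\{\max_b\tr A_b>B^{-1/8}\hs\}\cup\{V>B^{-1/2}\hs\}.
\]
For $t>0$ and $z\in\mathbb R$, the test $\psi(h,t,z)$ rejects $H_0$ if $\ccS_h$ occurs or if
\begin{equation}\label{eq:T}
\hT(t)=\Big(\sum_{k=1}^M\frac{t^{2k}}{2k}\Big)^{-1/2}\sum_{k=1}^M\frac{t^k}{2k}\,U_k>z .
\end{equation}

\section{Asymptotic minimax power}\label{sec:power}

The power is governed by
\[
\omega(\varrho,\tau)=\varrho^2\sum_{k=1}^\infty\frac{(\tau/\varrho)^{2k}}{2k}
=\begin{cases}-\frac{\varrho^2}{2}\log(1-\tau^2/\varrho^2),&\tau<\varrho,\\ \infty,&\tau\ge\varrho.\end{cases}
\]
Let $\omega_M(\varrho,\tau)$ be the sum of the first $M$ terms. The next proposition is uniform in the critical value, which will be needed for adaptation.

\begin{proposition}\label{prop:upper}
There is a $c>0$ such that the following holds uniformly in $Q\in\Qhi$, $h\in\cH_n$, $\varrho\in\mathbb N$, $0<\tau\le2\varrho$ and $z\in\mathbb R$. The test $\psi(h,\tau/\varrho,z)$ rejects with probability at most $1-\Phi(z)+\cO(B^{-c})$ under $H_0$, and with probability at least
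\[
\Phi\big(\omega_M(\varrho,\tau)^{1/2}-z\big)-\cO(B^{-c})
\]
under every $m\in\cA(\varrho,h,\tau)$.
\end{proposition}

In the following theorem $\varrho=\infty$ stands for unrestricted directions. In that case we use $\varrho=n$ in the alternative and in the test, and set $\omega(\infty,\tau)=\tau^2/2$.

\begin{theorem}\label{thm:power}
Fix $\alpha\in(0,1)$, $\tau>0$ and $\varrho\in\mathbb N\cup\{\infty\}$, and let $h=h_n\in\cH_n$. Put $\pi^*=\Phi(\omega(\varrho,\tau)^{1/2}-z_\alpha)$.
\begin{enumerate}
\item[(a)] Uniformly in $Q\in\Qhi$, the test $\psi(h,\min(\tau/\varrho,1),z_\alpha)$ has size at most $\alpha+o(1)$ and power at least $\pi^*-o(1)$ on $\cA(\varrho,h,\tau)$.
\item[(b)] Let $Q=Q_n\in\Qhi$ be Gaussian. For any tests of size at most $\alpha+o(1)$, which may depend on $Q$, the infimum of the power over $\cA(\varrho,h,\tau)$ is at most $\pi^*+o(1)$.
\end{enumerate}
\end{theorem}

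\begin{remark}
A suitable $B$ exists whenever $h\to\infty$, $h/n\to0$ and $\lambda_1/\|\ccC\|_\cS\to0$. The test needs no information on $\ccC$ apart from the lower bound $B$ for $\|\ccC\|_\cS/\lambda_1$, which may diverge arbitrarily slowly. Part (b) holds for each covariance in the class, not only for a least favorable one.

For $\varrho=\infty$ all the weight in \eqref{eq:T} moves to $U_1$, and the minimax power is less than one for every $\tau$. For $\varrho=1$ it equals one as soon as $\tau\ge1$. At $\tau=1$ and $\alpha=0.05$ the two values are about $0.17$ and $1$.
\end{remark}

\section{The price of adaptation}\label{sec:adapt}

The persistence of a trend is rarely known. We therefore turn to
\[
\cA^*(\varrho,\tau)=\bigcup_{h\in\cH_n}\cA(\varrho,h,\tau)
\]
and assume that
\begin{equation}\label{eq:B}
\log B/l_n^2\to\infty .
\end{equation}
One may always take $B=\lfloor\exp((\log n)^{1/2})\rfloor$. For every $a>0$, the range $\cH_n$ then eventually contains all integers in $[n^a,n^{1-a}]$, and $\Qhi$ contains all laws in $\cQ$ with $\|\ccC\|_\cS/\lambda_1\ge n^a$. Define
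\[
\tau_n(\varrho)=\varrho\,\big(1-(\log n)^{-4/\varrho^2}\big)^{1/2},
\]
the solution of $\omega(\varrho,\tau)=2l_n$. Given $\gamma\in(0,1)$, choose a grid $\cG\subset\cH_n$ of $\cO(\log n)$ points that meets $[h/(1+\gamma/3),h]$ for every $h\in\cH_n$. Let $\psi^*$ reject if one of the tests
\[
\psi\big(h,\ (1+\gamma/3)\tau_n(\varrho)/\varrho,\ (1+\gamma/6)(2l_n)^{1/2}\big),\qquad h\in\cG,\quad \varrho\in\{1,\dots,\lfloor l_n\rfloor\}\cup\{n\},
\]
rejects. The following theorem is our main result.

\begin{theorem}\label{thm:adapt}
Assume \eqref{eq:B} and fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] The size of $\psi^*$ tends to zero and its power tends to one, uniformly in $Q\in\Qhi$, $1\le\varrho\le n$ and $m\in\cA^*(\varrho,(1+\gamma)\tau_n(\varrho))$.
\item[(b)] Let $Q=Q_n\in\Qhi$ be Gaussian and $1\le\varrho=\varrho_n\le n$. For any tests, which may depend on $Q$ and $\varrho$, the infimum of the power over $\cA^*(\varrho,(1-\gamma)\tau_n(\varrho))$ exceeds the size by at most $o(1)$.
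\end{enumerate}
\end{theorem}

\begin{remark}
If $\varrho^2=o(l_n)$, then $\tau_n(\varrho)\sim\varrho$. For fixed $\varrho$, consistent detection thus begins at the same strength as in Theorem~\ref{thm:power}, although $h$ and $\varrho$ are now unknown. If $\varrho^2/l_n\to\infty$, then $\tau_n(\varrho)\sim2l_n^{1/2}$, which is the price known from the scalar theory. The transition takes place at about $(\log\log n)^{1/2}$ directions.
\end{remark}

\section{Optimal change-aligned principal components}\label{sec:aligned}

We now consider $\Qlo$, which covers the classical functional setting of a fixed noise law. Here no cycles are needed and we work directly with the principal components of $\hA$. They are change-aligned in the sense that the mean of $\hA$ contains the change directions and nothing else. Put $\varsigma_\varrho=(\lambda_1^2+\dots+\lambda_\varrho^2)^{1/2}$, and let $\hs_\varrho$ be the same quantity for
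\[
\hat\ccC=\frac1{2\lfloor n/2\rfloor}\sum_{j\le n/2}(\eta_{2j}-\eta_{2j-1})\otimes(\eta_{2j}-\eta_{2j-1}).
\]
The test $\psi^{(\varrho)}$ rejects if, for some $h\in\cG$, the event $\ccS_h$ occurs or the sum of the $\varrho$ largest eigenvalues of $\hA$ exceeds $2(1+\gamma/6)\hs_\varrho\,l_n^{1/2}$.

\begin{theorem}\label{thm:low}
Assume \eqref{eq:B}, fix $\gamma\in(0,1)$ and $\varrho\in\mathbb N$, and let $\tau_n'=2l_n^{1/2}\varsigma_\varrho/\|\ccC\|_\cS$.
\begin{enumerate}
\item[(a)] The size of $\psi^{(\varrho)}$ tends to zero and its power tends to one, uniformly in $Q\in\Qlo$ and $m\in\cA^*(\varrho,(1+\gamma)\tau_n')$.
\item[(b)] Let $Q=Q_n\in\Qlo$ be Gaussian. For any tests, which may depend on $Q$, the infimum of the power over $\cA^*(\varrho,(1-\gamma)\tau_n')$ exceeds the size by at most $o(1)$. This remains true if the change directions are known to be $v_1,\dots,v_\varrho$.
\end{enumerate}
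\end{theorem}

In the worst case nothing is lost by having to estimate the directions. Any of the eigenvalues may coincide, including $\lambda_\varrho$ and $\lambda_{\varrho+1}$.

\section{Extension to weakly dependent noise}\label{sec:dep}

For each $n$, let the noise be centered and strictly stationary, with coefficients of absolute regularity $\beta_n(\cdot)$. In this section $\ccC$ denotes its long run covariance operator, which is then also used in the strength and in $\tau_n'$. Divide the sample into $n^\circ=n/(p+p')$ periods, where $n^\circ$ is assumed to be an integer. In each period we sum the first $p$ observations and divide by $p^{1/2}$. Let $Q^\circ$ and $\ccC^\circ$ be the law and the covariance operator of the noise in such a batch.

\begin{corollary}\label{cor:dep}
Assume that $n^\circ\to\infty$, $p'/p\to0$, $n^\circ\beta_n(p')\to0$ and $\|\ccC^\circ-\ccC\|_\cS=o(\|\ccC\|_\cS)$. Let $B$ satisfy $\log B\le(\log n^\circ)^{1/2}$ and \eqref{eq:B}, and apply the tests to the $n^\circ$ batches. Restrict the alternatives to persistences $(p+p')B^4\le h\le n/B^4$. Then the conclusion of Theorem~\ref{thm:adapt}(a) holds if $Q^\circ\in\Qhi$, and that of Theorem~\ref{thm:low}(a) holds if $Q^\circ\in\Qlo$.
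\end{corollary}

The moment condition on $Q^\circ$ holds, for example, for Gaussian series and for moving averages whose innovations satisfy Assumption~\ref{ass}.

\section*{Conclusion}

For trends of unknown persistence we have quantified what a small number of change directions is worth. For a fixed functional noise law it replaces $\|\ccC\|_\cS$ by $(\lambda_1^2+\dots+\lambda_\varrho^2)^{1/2}$ in the detection boundary. For a high effective dimension it removes the $\log\log n$ factor. The adaptive boundary for spectra between these two regimes remains open. We make no optimality claim for persistences of order $n$, such as a single change in the middle of the sample. Finally, the results are asymptotic and $M$ grows very slowly, so the finite sample calibration would need a separate study.

\section{Proofs}\label{sec:proofs}

All tests are invariant under translation and scaling of the data. We therefore assume that $m_i=\mu_i$ and $\|\ccC\|_\cS=1$. A quantity is \emph{negligible} if it is $\cO(B^{-c})$ for some $c>0$, uniformly in all parameters under consideration. An event holds \emph{with high probability} if its complement has negligible probability. We take $n$ large and use repeatedly that $(aM)^{aM}=B^{o(1)}$ for every fixed $a>0$.

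The first lemma is the usual hypercontractive inequality, cf.\ \citet{MOO}.

\begin{lemma}\label{lem:hyper}
Let $Q\in\cQ$ and let $F$ be a real polynomial of degree at most $k$ in $\varepsilon_1,\dots,\varepsilon_n$ which is affine in each $\varepsilon_i$. Then $(EF^4)^{1/4}\le(3\kappa)^k(EF^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $X=\langle\varepsilon_1,u\rangle$, $x^2=EX^2$ and $a\in\mathbb R$. Then
\[
E\big(a+X/(3\kappa)\big)^4\le a^4+\tfrac23a^2x^2+\tfrac4{27}|ax^3|+\tfrac1{81}x^4\le(a^2+x^2)^2 .
\]
Apply this to one variable after another and use Minkowski's integral inequality. It follows that dividing all arguments of such a polynomial by $3\kappa$ is a contraction from $L^2$ to $L^4$. The claim follows since the homogeneous parts of $F$ are orthogonal.
\end{proof}

Fix $h\in\cH_n$ and $m\in\cM(\varrho,h)$, and write $\sigma=\tau_h(m)$. The null hypothesis is the case $\sigma=0$. The matrix $K$ has row sums $h$, eigenvalues in $[0,h]$, and $\|K\|_\cS^2=\ell(2h^2+1)/(3h)$. Therefore $s^2=B(\|K\|_\cS^2-h^2-(\ell-h)^2/(\ell-1))$, which gives
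\begin{equation}\label{eq:s}
s^2=\tfrac23nh\,(1+\cO(B^{-3})),\qquad \|W\|_\cL\le h/s\le2B^{-2},\qquad hn\delta^2/s\le2\sigma .
\end{equation}
Means and variances are taken given the shift unless stated otherwise. With $u_i=\sum_{j\in I_b}W_{ij}\mu_j$ for $i\in I_b$, we decompose $A_b=D_b+L_b+N_b$, where
\[
D_b=\sum_{i,j\in I_b}W_{ij}\,\mu_i\otimes\mu_j,\quad L_b=\sum_{i\in I_b}(\varepsilon_i\otimes u_i+u_i\otimes\varepsilon_i),\quad N_b=\sum_{i,j\in I_b}W_{ij}\,\varepsilon_i\otimes\varepsilon_j .
\]
Define $D_b^+$ like $D_b$ with $K\Pi/s$ in place of $W$, and put $D=\sum_bD_b$, $D^+=\sum_bD_b^+$. The operators $D_b^+$ and $D_b^+-D_b$ are positive semidefinite, and $D^+$ has rank at most $\varrho$. By \eqref{eq:s},
\begin{equation}\label{eq:D}
\sum_b\|D_b\|_\cN\le2\sigma,\quad \tr D^+\le2\sigma,\quad \sum_b\|D_b^+-D_b\|_\cN\le\frac{2\sigma}{B^4},\quad \sum_i\|u_i\|^2\le\frac{4\sigma}{B^2}.
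\end{equation}
Let $\tilde W$ be a symmetric matrix with zero diagonal and $\|\tilde W\|_\cL\le h/s$, and let $T$ be self-adjoint with $\|T\|_\cL\le1$. The parts of $\sum_{i,j}\tilde W_{ij}\langle\eta_i,T\eta_j\rangle$ that are linear and quadratic in the noise are centered and uncorrelated, with
\begin{equation}\label{eq:var}
\operatorname{Var}(\text{linear})\le16\sigma B^{-2},\qquad \operatorname{Var}(\text{quadratic})=2\|\tilde W\|_\cS^2\tr(T\ccC T\ccC).
\end{equation}
This applies to $\tr\hA$, $\tr A_b$ and $V$, for which $\|\tilde W\|_\cS^2$ is $1$, $1/B$ and at most $4B^{-3}$, respectively.

We call the shift \emph{regular} if
\begin{equation}\label{eq:regular}
\sigma\le12M,\qquad \max_b\|D_b\|_\cN\le4B^{-1/8},\qquad \tr D^+\ge\sigma-4B^{-1/2}.
\end{equation}
Under $H_0$ every shift is regular.

\begin{lemma}\label{lem:screen}
Uniformly in $Q\in\cQ$, $h\in\cH_n$, $\varrho$ and $m\in\cM(\varrho,h)$, the following statements hold with high probability.
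\begin{enumerate}
\item[(i)] $|\hs-1|\le(1+\sigma)/B$.
\item[(ii)] Under $H_0$, the event $\ccS_h$ does not occur.
\item[(iii)] The shift is regular or $\ccS_h$ occurs.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For pure noise, $\hs^2$ has mean one and variance $\cO(1/n)$, because $E\langle\varepsilon_1,\varepsilon_2\rangle^4\le\kappa^4E\langle\ccC\varepsilon_1,\varepsilon_1\rangle^2\le\kappa^8$. Since $\hs$ is a Euclidean norm, adding the means changes it by a variable with second moment $\cO(\delta^2+n\delta^4)=\cO(1/n+\sigma^2/h)$. Thus $E(\hs-1)^2=\cO((1+\sigma)^2B^{-4})$.

(ii) The variables $\tr N_b$ are i.i.d.\ with variance $2/B$. By Lemma~\ref{lem:hyper} their fourth moments are $\cO(B^{-2})$. Since $M^2\sim\log B$, the Berry--Esseen theorem and Markov's inequality show that, with high probability,
\begin{equation}\label{eq:BE}
\Big|\sum_b\tr N_b\Big|\le M/2,\qquad \max_b|\tr N_b|\le B^{-1/8}/2 .
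\end{equation}
Moreover, $V\le B^{-1/2}/2$ with high probability by \eqref{eq:var}. Now use (i).

(iii) Condition \eqref{eq:persist} implies that
\begin{equation}\label{eq:bartlett}
\sum_{i=1}^n\sum_{|r|<h}\Big(1-\frac{|r|}h\Big)\langle\mu_i,\mu_{i+r}\rangle\ge n\delta^2\sum_{|r|<h}\Big(1-\frac{|r|}h\Big)^2\ge\tfrac23nh\delta^2 .
\end{equation}
Compare the left-hand side with $F=\sum_b\sum_{i,j\in I_b}K_{ij}\langle\mu_i,\mu_j\rangle$. The difference is a quadratic form whose matrix has absolute row sums at most $2h$. It involves only indices that lie in no block or among the first or last $h$ of a block. There are at most $3Bh$ of these. Averaged over the shift, the absolute difference is hence at most $6Bh^2\delta^2\le6B^{-3}nh\delta^2$. By Markov's inequality, $F/s\ge\sigma(1-\cO(1/B))$ with high probability.

Next, $s\tr D^+=F-h\ell\sum_b\|\bar\mu_b\|^2$, where the $\bar\mu_b$ are the block means. As $\sum_i\mu_i=0$ and fewer than $B$ indices lie in no block, we also have $s\,EV=h\ell\sum_b\|\bar\mu_b\|^2+\cO(hB\delta^2)$. So, with high probability, the shift satisfies
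\[
\tr D^++EV\ge\sigma(1-\cO(1/B)).
\]
Fix such a shift. If $\sigma>12M$, then $\tr D\ge\sigma/3$ or $EV\ge\sigma/3$. By \eqref{eq:var}, \eqref{eq:BE} and (i), it follows that $\max(\tr\hA,V)\ge\sigma/6>M\hs$ with high probability. If $\sigma\le12M$ and the shift is not regular, then $\tr D_b>3B^{-1/8}$ for some $b$, by \eqref{eq:D}, or $EV>3B^{-1/2}$. In both cases \eqref{eq:var}, Chebyshev's inequality and (i) show that $\ccS_h$ occurs with high probability.
\end{proof}

For a tuple $\bb=(b_1,\dots,b_k)$ of distinct indices, of length $|\bb|=k\le M$, let $Y_\bb=\tr(N_{b_1}\cdots N_{b_k})$. Put $Z_k=\sum_{|\bb|=k}Y_\bb$.

\begin{lemma}\label{lem:clt}
Let $Q\in\Qhi$. Then $EZ_k^2-2k$ is negligible for $k\le M$. Uniformly in $a_1,\dots,a_M$ with $\sum_k2ka_k^2=1$, the Kolmogorov distance between $Z=\sum_ka_kZ_k$ and the standard normal law is negligible.
\end{lemma}

\begin{proof}
In the eigenbasis of $\ccC$, the entries of the independent operators $N_b$ are centered and satisfy
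\begin{equation}\label{eq:wick}
E\,N_b(x,y)N_b(x',y')=B^{-1}\lambda_x\lambda_y\big(1_{\{x=x',y=y'\}}+1_{\{x=y',y=x'\}}\big).
\end{equation}
Only the covariance of the noise enters because $W$ has a zero diagonal. The expansions in this basis are justified by truncation and dominated convergence.

Represent $Y_\bb=\sum N_{b_1}(x_1,x_2)\cdots N_{b_k}(x_k,x_1)$ by a polygon with vertices $x_1,\dots,x_k$ and edge labels $b_1,\dots,b_k$. Consider a product of such variables with total length $q$. Its mean is zero if some label occurs only once. If every label occurs exactly twice, then \eqref{eq:wick} glues each pair of equally labeled edges in one of two orientations. A gluing divides the vertices into classes, and each vertex $x$ carries the weight $\lambda_x$. Therefore the mean of the product is
\begin{equation}\label{eq:glue}
B^{-q/2}\sum_{2^{q/2}\text{ gluings}}\ \prod_{\text{classes }\mathfrak c}\tr\ccC^{|\mathfrak c|}.
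\end{equation}
Glued edges belong to different polygons, so every class has at least two vertices. A class of size two contributes $1$, and a larger class contributes at most $\lambda_1\le1/B$. If all classes have size two, then adjacent edges of a polygon are glued to adjacent edges of one and the same other polygon. In that case the polygons are matched in pairs, each pair through one of the $2k$ symmetries of a $k$-gon.

Applied to two polygons, this gives $EY_\bb^2\le(2/B)^k$ and
\[
EZ_k^2=\frac{B(B-1)\cdots(B-k+1)}{B^k}\big(2k+\cO(2^kk!/B)\big)=2k+\cO(B^{-1/2}).
\]
The $Z_k$ are orthogonal, so $EZ^2-1$ is negligible.

For the normal approximation we use Stein's method. The Wasserstein distance to the normal law is at most $\sup|Ef'(Z)-EZf(Z)|$, taken over $f$ with $|f'|\le1$ and $|f''|\le2$. The Kolmogorov distance is at most twice its square root (\citealp{CGS}, Chapters 2 and 3). Put
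\[
X_b=\sum_{\bb\ni b}a_{|\bb|}Y_\bb,\qquad \tilde X_b=\sum_{\bb\ni b}a_{|\bb|}Y_\bb/|\bb|,\qquad \Gamma=\sum_b\tilde X_bX_b .
\]
Then $Z=\sum_b\tilde X_b$, the variable $\tilde X_b$ is linear in $N_b$, and $Z-X_b$ does not depend on $N_b$. Hence
\[
EZf(Z)=\sum_bE\,\tilde X_b\big(f(Z)-f(Z-X_b)\big)=E\,\Gamma f'(Z)+\cO\Big(\sum_bE|\tilde X_b|X_b^2\Big),
\]
and the first equality with $f(x)=x$ gives $E\Gamma=EZ^2$. By orthogonality and symmetry, $E\tilde X_b^2\le EX_b^2\le(M/B)EZ^2$. By Lemma~\ref{lem:hyper} the remainder is at most $B^{-1/2+o(1)}$.

It remains to show that $\operatorname{Var}\Gamma$ is negligible. The variable $\Gamma$ is a sum of products $Y_{\bb_1}Y_{\bb_2}$ over tuples that share a label, with coefficients bounded by one. Consider the covariance of two such products $Y_{\bb_1}Y_{\bb_2}$ and $Y_{\bb_3}Y_{\bb_4}$, of total length $q\le4M$. It vanishes unless every label occurs at least twice and the two products share a label. There are $B^{o(1)}$ patterns of lengths and coincidences of labels, and we bound the contribution of each.

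If some label occurs at least three times, the pattern contains at most $B^{(q-1)/2}$ quadruples. By Lemma~\ref{lem:hyper} each covariance is at most $B^{-q/2+o(1)}$ in absolute value. Otherwise every label occurs exactly twice and there are at most $B^{q/2}$ quadruples. Then $EY_{\bb_1}Y_{\bb_2}=0$, because of the label shared with the other product. The four polygons are connected, so every gluing has a class of size at least three, and \eqref{eq:glue} is at most $B^{-q/2-1+o(1)}$. Altogether, $\operatorname{Var}\Gamma\le B^{-1/2+o(1)}$.
\end{proof}

The next lemma shows that signal and noise do not interact in the cycles.

\begin{lemma}\label{lem:expand}
Let $Q\in\Qhi$ and let the shift be regular. With high probability, $\max_{k\le M}|U_k-\tr[(D^+)^k]-Z_k|$ is bounded by a negligible quantity.
\end{lemma}

\begin{proof}
Insert $A_b=D_b+L_b+N_b$ into $\hs^kU_k$. This gives $3^k$ patterns in the letters $D$, $L$, $N$. The pure $N$-pattern is $Z_k$. By \eqref{eq:D} and \eqref{eq:regular}, the pure $D$-pattern differs from $\tr D^k$ by at most $4k^2B^{-1/8}(24M)^{k-1}$. Further, $|\tr D^k-\tr[(D^+)^k]|\le k(24M)^kB^{-4}$. Both bounds are negligible.

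Consider any other pattern, with $j\ge1$ random letters, and fix its distinct indices. The factors are independent, so the second moment of the trace depends only on their covariances. Let $R_b=B\sum_{i\in I_b}u_i\otimes u_i$, so that $\tr R_b\le48M/B$ by \eqref{eq:D}. Let $G$ be an infinite matrix of independent standard normal variables. Then $N_b$ has the covariance of $(2B)^{-1/2}(X+X^*)$ with $X=\ccC^{1/2}G\ccC^{1/2}$. Likewise, $L_b$ has the covariance of $B^{-1/2}(X+X^*)$ with $X=\ccC^{1/2}GR_b^{1/2}$.

After this replacement the trace is a sum of $2^j$ terms $\tr(G_1F_1\cdots G_jF_j)$ with coefficients at most $B^{-j/2}$, where the $G_a$ are independent copies of $G$. Such a term has $L^2$-norm $\prod_a\|F_a\|_\cS$. Each $F_a$ is a possibly empty product of $D$'s, enclosed between the square roots of two operators from $\{\ccC,R_1,\dots,R_B\}$. If the product is empty and both operators are $\ccC$, then $\|F_a\|_\cS=1$. In all other cases, since $\lambda_1\le1/B$, the norm $\|F_a\|_\cS$ is at most $48M/B$ times the product of the trace norms of its $D$'s. At least one $F_a$ is of the second kind. So the trace has $L^2$-norm at most
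\[
2^jB^{-j/2}\,\frac{48M}B\prod\|D_b\|_\cN ,
\]
with the product taken over the deterministic letters.

For a fixed set of $j$ indices at the random letters, sum over their orders and over the other indices. By the triangle inequality the result has $L^2$-norm at most $j!\,2^jB^{-j/2}(48M/B)(24M)^{k-j}$. There are at most $B^j$ such sets, and their contributions are orthogonal. Hence all mixed patterns together have $L^2$-norm at most $B^{-1+o(1)}$.

Finally, $\tr[(D^+)^k]\le B^{o(1)}$. With high probability we have $\max_k|Z_k|\le B^{1/4}$ and, by Lemma~\ref{lem:screen}(i), $\hs^{-k}=1+\cO(M^2/B)$ for all $k\le M$. The claim follows from Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $t=\tau/\varrho\le2$ and write $\hT(t)=\sum_ka_kU_k$. Then $0<a_k\le1$, $\sum_k2ka_k^2=1$ and $\varrho\sum_ka_kt^k=\omega_M(\varrho,\tau)^{1/2}$. The bound under $H_0$ follows from Lemmas~\ref{lem:screen}(ii), \ref{lem:clt} and \ref{lem:expand}.

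Under the alternative it suffices, by Lemma~\ref{lem:screen}(iii), to consider a regular shift. Since $D^+$ is positive semidefinite of rank at most $\varrho$ and $\sigma\ge\tau$, Jensen's inequality gives
\[
\tr[(D^+)^k]\ge\varrho\,(\tr D^+/\varrho)^k\ge\varrho t^k-4k2^kB^{-1/2}.
\]
By Lemma~\ref{lem:expand}, $\hT(t)\ge\omega_M(\varrho,\tau)^{1/2}+Z-\cO(B^{-c})$ with high probability. Now apply Lemma~\ref{lem:clt}.
\end{proof}

We turn to the lower bounds. For Gaussian noise, let $E_0$ denote the expectation under $m=0$. The likelihood ratio of a prior on $m$ is the density of the corresponding mixture with respect to this law. For the likelihood ratios of two priors we have
\begin{equation}\label{eq:second}
E_0\Lambda\Lambda'=E\exp\Big(\sum_i\langle\ccC^{-1/2}m_i,\ccC^{-1/2}m_i'\rangle\Big),
\end{equation}
where $m$ and $m'$ are drawn independently from the priors, provided that all means lie in the range of $\ccC^{1/2}$.

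\begin{lemma}\label{lem:prior}
Fix $t_0<1$. Let $Q\in\Qhi$ be Gaussian, $\varrho\le B^{1/4}$ and $0<\tau\le t_0\varrho$. For each $h\in\cH_n$ there is a prior on $\cA(\varrho,h,\tau)$ such that the likelihood ratios $\Lambda_h$ satisfy
\[
\log E_0\Lambda_h^2\le\omega(\varrho,\tau)+\cO(B^{-1/4}),\qquad \log E_0\Lambda_h\Lambda_{h'}\le2\tau^2(h/h')^{1/2}\quad\text{for }h'\ge16h .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\phi_0,\dots,\phi_{n-1}$ be the real orthonormal Fourier basis of $\mathbb R^n$, where $\phi_j$ has frequency $\theta_j=2\pi\lceil j/2\rceil/n$. Let $w_j$ be the corresponding eigenvalues of the $n\times n$ circular Bartlett matrix with bandwidth $\tilde h=\lceil h(1+1/B)\rceil$. Then $0\le w_j\le w_0=\tilde h$ and, for $r\le h$,
\begin{equation}\label{eq:w}
\sum_jw_j=n,\qquad \sum_jw_j|e^{\mathrm ir\theta_j}-1|^2=\frac{2nr}{\tilde h},\qquad \sum_jw_j^2=\tfrac23nh(1+\cO(1/B)).
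\end{equation}
Split $\{1,\dots,n-1\}$ into intervals $J$ with $B\le|J|<2B$, in the same way for all $h$. Let $w_J$ be the average of the $w_j$ over $J$. Split $\mathbb N$ into intervals $I$ of length $B$ and let $\lambda_I=\min_{j\in I}\lambda_j$. Since $\lambda_1\le1/B$,
\[
1-1/B\le\sum_{j>B}\lambda_j^2\le\sum_IB\lambda_I^2\le1 .
\]
Take independent uniformly distributed matrices $\Xi^J$ and $\Upsilon^I$ with $\varrho$ orthonormal columns and with rows indexed by $J$ and $I$. Put $m_i=\zeta\sum_{l\le\varrho}g_l(i)\Delta_l$, where $\zeta^2=(1+3/B)(\tau/\varrho)(2nh/3)^{-1/2}$ and
\[
g_l=\sum_J(|J|w_J)^{1/2}\sum_{j\in J}\Xi^J_{jl}\,\phi_j,\qquad \Delta_l=\sum_I(B\lambda_I)^{1/2}\sum_{j\in I}\Upsilon^I_{jl}\,\lambda_j^{1/2}v_j .
\]
The $\Delta_l$ lie in the range of $\ccC^{1/2}$ because $\sum_IB\lambda_I\le\tr\ccC$.

\emph{Support.} The $g_l$ are centered and orthogonal with squared length $n-\tilde h$, and $\|\Delta_l\|^2\ge1-1/B$. Thus $n\delta^2=\zeta^2(n-\tilde h)\sum_l\|\Delta_l\|^2$ and $\tau_h(m)\ge\tau$. Consider the two probability vectors $\|\sum_i\phi_j(i)m_i\|^2/(n\delta^2)$ and $w_j/(n-\tilde h)$, $j\ge1$. They give the same mass to each $J$, and within $J$ the function $|e^{\mathrm ir\theta_j}-1|$ varies by at most $2\pi Br/n$. Parseval's identity, Minkowski's inequality and \eqref{eq:w} therefore yield, for $r\le h$,
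\[
\Big(\frac{\sum_i\|m_{i+r}-m_i\|^2}{n\delta^2}\Big)^{1/2}\le\Big(\frac n{n-\tilde h}\cdot\frac{2r}{\tilde h}\Big)^{1/2}+\frac{2\pi Br}n\le\Big(\frac{2r}h\Big)^{1/2}\Big(1-\frac1{2B}+\cO(B^{-2})\Big).
\]
So every realization belongs to $\cA(\varrho,h,\tau)$.

\emph{Second moments.} Mark the objects that belong to $m'$ and $h'$ by a prime. The exponent in \eqref{eq:second} is $\zeta\zeta'\langle X,Y\rangle_\cS$, with the independent $\varrho\times\varrho$ matrices
\[
X=\sum_J|J|(w_Jw_J')^{1/2}\,(\Xi^J)^\top\Xi'^J,\qquad Y=\sum_IB\lambda_I\,(\Upsilon^I)^\top\Upsilon'^I .
\]
Each matrix product here is distributed as the $\varrho\times\varrho$ corner $O$ of a Haar orthogonal matrix of some order $q\ge B$. This corner has a density proportional to $\det(\mathrm{Id}-O^\top O)^{(q-2\varrho-1)/2}$ on $\{\|O\|_\cL<1\}$ (\citealp{Ea}, Chapter 7). The function $-\log\det(\mathrm{Id}-O^\top O)-\|O\|_\cS^2=\sum_{k\ge2}\tr[(O^\top O)^k]/k$ is convex. By the variance inequality of \citet{BL}, every exponential tilt of the density thus has covariance at most $\mathrm{Id}/(q-2\varrho-1)$. Since $O$ is centered, we obtain for every matrix $\Theta$ that
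\[
E\exp\langle\Theta,O\rangle_\cS\le\exp\big(\chi\|\Theta\|_\cS^2/(2q)\big),\qquad \chi=B/(B-2\varrho-1)=1+\cO(B^{-3/4}).
\]
Hence $Y$ is sub-Gaussian with variance proxy $\chi$, and $X$ with proxy $\chi\sum_J|J|w_Jw_J'$. Let $G$ be an independent standard Gaussian $\varrho\times\varrho$ matrix. Integrating first over $Y$, then over $X$ and finally over $G$, we get
\[
E_0\Lambda_h\Lambda_{h'}\le E\exp\big(\chi^{1/2}\zeta\zeta'\langle X,G\rangle_\cS\big)\le(1-y)^{-\varrho^2/2},\qquad y=\chi^2\zeta^2\zeta'^2\sum_J|J|w_Jw_J',
\]
provided that $y<1$. For $h=h'$, \eqref{eq:w} gives $y\le(\tau/\varrho)^2(1+\cO(B^{-3/4}))$. The first claim follows since $\tau\le t_0\varrho\le B^{1/4}$. For $h'\ge16h$, the sum over $J$ is at most $\tilde hn$. So $y\le2(\tau/\varrho)^2(h/h')^{1/2}\le1/2$, and the second claim follows.
\end{proof}

A second moment bound alone does not give sharp constants. However, the tests of Proposition~\ref{prop:upper} already account for the whole second moment, and this determines the law of the likelihood ratio. The following lemma is a quantitative form of this principle of \citet{J95}.

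\begin{lemma}\label{lem:compare}
In Lemma~\ref{lem:prior} assume also that $\omega=\omega(\varrho,\tau)=o(M)$. Let $\Lambda_*=\exp(\omega^{1/2}\xi-\omega/2)$, where $\xi$ is standard normal. Then $f(x)=E_0(\Lambda_h-x)_+$ and $f_*(x)=E(\Lambda_*-x)_+$ satisfy $\sup_{x\ge0}|f(x)-f_*(x)|\to0$, uniformly in $h\in\cH_n$.
\end{lemma}

\begin{proof}
We have $\tau^2\le2\omega$ and
\begin{equation}\label{eq:tail}
\omega-\omega_M\le\tau^2t_0^{2M}/(1-t_0^2).
\end{equation}
By the Neyman--Pearson lemma, $f_*(x)=\sup_z\{\Phi(\omega^{1/2}-z)-x(1-\Phi(z))\}$. Moreover, $f(x)\ge E_0(\Lambda_h-x)\psi$ for every test $\psi$. Let $\epsilon=e^{-cM}$ with a sufficiently small $c>0$. Proposition~\ref{prop:upper}, \eqref{eq:tail} and Lemma~\ref{lem:prior} give
\[
f(x)\ge f_*(x)-(1+x)\epsilon,\qquad 2\int_0^\infty f=E_0\Lambda_h^2\le(1+\epsilon)e^\omega,\qquad 2\int_0^\infty f_*=e^\omega .
\]
Put $R=\epsilon^{-1/3}$. Since $\int_R^\infty f_*\le E\Lambda_*^3/R=e^{3\omega}/R$, it follows that
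\[
\int_0^R|f-f_*|=\int_0^R(f-f_*)+2\int_0^R(f_*-f)_+\le\epsilon e^\omega+e^{3\omega}/R+2\epsilon(R+R^2)\to0 .
\]
Both functions are Lipschitz with constant one, so their difference tends to zero uniformly on $[0,R]$. Both are nonnegative and nonincreasing, and $f_*(R)\le e^\omega/R\to0$. This covers $x>R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
(a) Apply Proposition~\ref{prop:upper} with $\min(\tau,\varrho)$ in place of $\tau$. The corresponding $\omega_M$ tends to $\omega(\varrho,\tau)$. For $\tau\ge\varrho$ this is the divergence of the harmonic series.

(b) We may assume that $\tau<\varrho$. If $\varrho=\infty$, we restrict the alternative to $\lfloor B^{1/4}\rfloor$ directions, for which $\omega\to\tau^2/2$. For every $x\ge0$, the power of a test $\psi$ averaged over the prior is $E_0\Lambda_h\psi\le f(x)+xE_0\psi$. For $x=\exp(\omega^{1/2}z_\alpha-\omega/2)$ we have $f_*(x)+x\alpha=\Phi(\omega^{1/2}-z_\alpha)$. Lemma~\ref{lem:compare} completes the proof.
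\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
By \eqref{eq:B} we have $l_n=o(M)$, and negligible terms are smaller than any power of $1/\log n$. Also, $\tau_n(\varrho)\sim2l_n^{1/2}$ uniformly in $\varrho\ge l_n$.

(a) The test $\psi^*$ combines $\cO(l_n\log n)$ tests. By Proposition~\ref{prop:upper} each has size $\cO((\log n)^{-1-\gamma/3})$, so the size of $\psi^*$ tends to zero.

Put $\vartheta=1+\gamma/3$ and note that $\vartheta^{3/2}<1+\gamma$. Round the persistence down to the grid, and replace $\varrho$ by $n$ if $\varrho>l_n$. Then $m\in\cA(\varrho,h,\vartheta\tau_n(\varrho))$ for a pair $(h,\varrho)$ that occurs in $\psi^*$. If $\tau_n(\varrho)/\varrho\le\vartheta^{-1/2}$, then \eqref{eq:tail} gives
\[
\omega_M(\varrho,\vartheta\tau_n(\varrho))\ge\vartheta^2\omega_M(\varrho,\tau_n(\varrho))=\vartheta^2(2l_n-o(1)).
\]
Otherwise the last term of $\omega_M(\varrho,\vartheta\tau_n(\varrho))$ alone is at least $\vartheta^M/(2M)$, which is of larger order than $l_n$. In both cases $\omega_M^{1/2}-(1+\gamma/6)(2l_n)^{1/2}\to\infty$, and Proposition~\ref{prop:upper} applies.

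(b) If $\varrho>B^{1/4}$, replace $\varrho$ by $\lfloor B^{1/4}\rfloor$. After halving $\gamma$ this only shrinks the alternative. So let $\varrho\le B^{1/4}$ and $\tau=(1-\gamma)\tau_n(\varrho)$. Then $\tau\le(1-\gamma)\varrho$ and $\omega\le2(1-\gamma)^2l_n=o(M)$. For $x_n=(\log n)^{1-\gamma}$ we have
\[
f_*(x_n)\le E\Lambda_*1_{\{\Lambda_*>x_n\}}=P\big(\omega^{1/2}\xi+\omega/2>(1-\gamma)l_n\big)\to0 .
\]
Hence Lemmas~\ref{lem:prior} and \ref{lem:compare} show that, uniformly in $h,h'\in\cH_n$,
\begin{equation}\label{eq:mix}
E_0(\Lambda_h-x_n)_+\to0,\qquad E_0\Lambda_h\Lambda_{h'}\le1+o(1)\quad\text{if }h'\ge h\log n .
\end{equation}
Choose $N=(\log n)^{1-o(1)}$ persistences in $\cH_n$ with successive ratios at least $\log n$. Let $\bar\Lambda$ be the average of their $\Lambda_h$, and let $\tilde\Lambda$ be the average of the $\min(\Lambda_h,x_n)$. By \eqref{eq:mix}, $E_0|\bar\Lambda-\tilde\Lambda|\to0$, and so $E_0\tilde\Lambda\to1$. Also $E_0\tilde\Lambda^2\le x_n/N+1+o(1)\to1$. Thus $E_0|\bar\Lambda-1|\to0$. Since $\bar\Lambda$ is the likelihood ratio of a prior on $\cA^*(\varrho,\tau)$, the claim follows.
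\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
On $\Qlo$ we have $\varsigma_\varrho\ge\lambda_1\ge1/\kappa$ and $E\|\varepsilon_1\|^4\le\kappa^6$. Whenever $\delta\to0$, it follows that $|\hs_\varrho-\varsigma_\varrho|\le\|\hat\ccC-\ccC\|_\cS=o_P(1)$, uniformly.

(a) We use the Fuk--Nagaev inequality of \citet[Section 3]{EL}. Let $X_b$ be independent centered elements of a separable Banach space. Let $\Sigma$ be the supremum of $\sum_bE\varphi(X_b)^2$ over all functionals $\varphi$ of norm at most one. Then, for $a,y>0$,
\[
P\Big(\big\|\textstyle\sum_bX_b\big\|\ge2E\big\|\sum_bX_b\big\|+y\Big)\le\exp\Big(-\dfrac{y^2}{(2+a)\Sigma}\Big)+c_a\,y^{-4}\sum_bE\|X_b\|^4 ,
\]
where $c_a$ depends only on $a$. Take $X_b=N_b$ in the space of compact self-adjoint operators, normed by the sum of the $\varrho$ largest singular values. This norm is at most $\varrho^{1/2}\|\cdot\|_\cS$. Hence \eqref{eq:wick} gives $E\|\sum_bN_b\|=\cO(1)$, and Lemma~\ref{lem:hyper}, applied to each entry, gives $\sum_bE\|N_b\|^4=\cO(1/B)$. The dual unit ball consists of the self-adjoint $T$ with $\|T\|_\cL\le1$ and $\|T\|_\cN\le\varrho$. For these, $\tr(T\ccC T\ccC)\le\tr(T^2\ccC^2)\le\varsigma_\varrho^2$, so that $\Sigma\le2\varsigma_\varrho^2$ by \eqref{eq:var}. With $y=2(1+\gamma/8)\varsigma_\varrho l_n^{1/2}$ and $a=\gamma/4$, the bound is at most $(\log n)^{-1-\gamma/8}+\cO(1/B)$. A union bound over $\cG$ and Lemma~\ref{lem:screen}(ii) show that the size tends to zero.

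Under the alternative there is an $h\in\cG$ with $m\in\cM(\varrho,h)$ and $\sigma\ge(1+\gamma/3)\tau_n'$. By Lemma~\ref{lem:screen}(iii) we may assume that the shift is regular, and then $\delta\to0$. Let $T$ be an orthogonal projection of rank $\varrho$ whose range contains all $\mu_i$. The sum of the $\varrho$ largest eigenvalues of $\hA$ is at least $\tr(T\hA)$. This variable has mean $\tr D\ge\sigma-o(1)$ and bounded variance. So it exceeds the threshold with probability tending to one.

(b) Let $\tau=(1-\gamma)\tau_n'$. With $w_j$, $\phi_j$ as in \eqref{eq:w} and independent random signs $\xi_{jl}$, put
\[
m_i=\zeta\sum_{l\le\varrho}\sum_{j\ge1}\xi_{jl}\,w_j^{1/2}\phi_j(i)\,\lambda_lv_l,\qquad \zeta^2=(1+3/B)\,\tau\,\varsigma_\varrho^{-2}(2nh/3)^{-1/2}.
\]
Then $\|\sum_i\phi_j(i)m_i\|^2=\zeta^2\varsigma_\varrho^2w_j$ for $j\ge1$, and $m\in\cA(\varrho,h,\tau)$ by \eqref{eq:w}. For $\lambda_l>0$, the standardized coordinates $X_{jl}=\lambda_l^{-1/2}\sum_i\phi_j(i)\langle\eta_i,v_l\rangle$ have means $\xi_{jl}y_{jl}$, where $y_{jl}^2=\zeta^2w_j\lambda_l$. We have
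\[
\max_{j,l}y_{jl}^2=\cO(l_n^{1/2}B^{-2})\to0,\qquad \sum_{j,l}y_{jl}^4\le(4+o(1))(1-\gamma)^2l_n .
\]
Under the mixture, $\log\Lambda_h=\sum_{j,l}(\log\cosh(y_{jl}X_{jl})-y_{jl}^2/2)$ has independent terms. Since $\log\cosh x=x^2/2-x^4/12+\cO(x^6)$, their means are $(1+o(1))y_{jl}^4/4$ and their variances are $\cO(y_{jl}^4)$. So the mixture probability of $\{\Lambda_h>x_n\}$ tends to zero, which gives the first part of \eqref{eq:mix}. For the second part, \eqref{eq:second} and $\sum_jw_jw_j'\le\tilde hn$ yield
\[
E_0\Lambda_h\Lambda_{h'}=\prod_{j,l}\cosh(y_{jl}y_{jl}')\le\exp\Big(\frac12\sum_{j,l}y_{jl}^2y_{jl}'^2\Big)=\exp\big(\cO(l_n(h/h')^{1/2})\big).
\]
We conclude as in the proof of Theorem~\ref{thm:adapt}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dep}]
By the coupling lemma of \citet{Be}, the noise of the batches coincides with an i.i.d.\ sample from $Q^\circ$ outside an event of probability at most $n^\circ\beta_n(p')$. It remains to examine the means.

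Let $q=p+p'$. Let $\tilde\mu_i$ be the average of the $\mu_j$ over the first $p$ indices of the period that contains $i$. By Jensen's inequality and \eqref{eq:persist},
\[
\sum_i\|\mu_i-\tilde\mu_i\|^2\le\frac2p\sum_{r<q}\sum_i\|\mu_{i+r}-\mu_i\|^2=\cO(q/h)\,n\delta^2=\cO(B^{-4})\,n\delta^2 .
\]
Put $h^\circ=\lfloor h/q\rfloor$, so that $B^4\le h^\circ\le n^\circ/B^4$. The centered means of the batches span at most $\varrho$ dimensions and have variance $p\delta^2(1+\cO(B^{-2}))$. Their autocorrelation at lag $r\le h^\circ$ is that of $\tilde\mu$ at lag $rq$, and hence at least $1-r/h^\circ-\cO(B^{-2})$. Their strength with respect to $n^\circ$, $h^\circ$ and $\ccC^\circ$ is $(1+o(1))\tau_h(m)$.

The upper bounds use \eqref{eq:persist} only through \eqref{eq:bartlett}. At every grid point below $h^\circ$ this inequality now holds with a relative error $\cO(B^{-2})$, which is absorbed by the term $\cO(1/B)$ in the proof of Lemma~\ref{lem:screen}(iii). Both boundaries increase with $n$, and $\tau_n(\varrho)$ increases with $\varrho$. If $Q^\circ\in\Qlo$, the values of $\varsigma_\varrho$ for $\ccC^\circ$ and $\ccC$ are asymptotically equivalent. The remaining factors $1+o(1)$ are absorbed by the strict inequality $(1+\gamma/3)^{3/2}<1+\gamma$.
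\end{proof}

\end{document}
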